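\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\piold}{\pi_{\mathrm{old}}}
\newcommand{\epshigh}{\varepsilon_{\mathrm{high}}}
\newcommand{\epslow}{\varepsilon_{\mathrm{low}}}
\newcommand{\Glow}{\Gamma_{\mathrm{low}}}
\newcommand{\Ghigh}{\Gamma_{\mathrm{high}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Clip-Low Raises the Tail Logits and Clip-High Lowers Them:\\ A Short Proof of the Entropy Bias of Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PPO and GRPO clip the importance ratio from below and from above. Park et al.\ proved that, for a softmax policy with one dominant token, the lower clip increases entropy and the upper clip decreases it, to first order in the learning rate. Their proof treats policy gradient and natural policy gradient separately. We give one short proof for both algorithms, with the original hypotheses and constants. The idea is to measure all logits relative to that of the dominant token. Entropy is then nondecreasing in every coordinate, while clip-low pushes every coordinate up and clip-high pushes every coordinate down. Since the argument compares logits directly, it also gives an exact entropy comparison for steps of finite size.
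\end{abstract}

\section{Introduction}

Reinforcement learning of large language models commonly uses the clipped objective of PPO \citep{schulman2017} or GRPO \citep{shao2024}. The clipping thresholds affect how quickly the policy loses entropy \citep{yu2025}. \citet{park2025} explained this effect in a tabular model. They split the first-order entropy change into a reward term and two clipping terms, and determined the signs of the clipping terms when a single ``head'' token carries most of the probability.

Their result covers policy gradient (PG) and natural policy gradient (NPG). The conclusions agree, but the two algorithms have different entropy formulas and receive different proofs. This suggests a question: \emph{What property shared by the two updates fixes the signs?}

\paragraph{Contribution.}
The property is that reinforcing a non-head token never lowers any logit relative to the head logit. When the head is heavy, every logit change of this kind weakly increases entropy. From this we obtain the main result of \citet{park2025} in full: the decompositions (their Theorems 2.1 and 2.2) and the advantage-weighted sign inequalities (their Theorems 2.6 and 2.7). The proof is self-contained and uses one lemma. It needs no covariance inequality, no analysis of an auxiliary function, and no classification of the clipping sets. The same lemma removes the first-order approximation when the step is not too large (Corollary~\ref{cor:exact}).

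\subsection{Related works}

\paragraph{The original proof.}
For PG, \citet{park2025} show that the head is not clipped and that the other tokens have total probability at most a constant $u_0$. Using Fano's bound and the monotonicity of an auxiliary function, they place each of these tokens below $e^{-\Ent}$, where $\Ent$ is the entropy. A covariance inequality handles the remaining term. For NPG, they list the possible clipping sets according to the sign of the advantage and exclude the head by contradiction. They prove the unweighted inequalities by a lemma on conditional surprisal, and reuse the $e^{-\Ent}$ estimate for the weighted ones. We take from them the plan of excluding the head from the clipping sets, and the use of Fano's bound to reach the threshold $e^{-\Ent}$. Our addition is the coordinatewise comparison of relative logits, which makes the two proofs one.

\paragraph{First-order entropy formulas.}
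The entropy derivative of a softmax policy is well known \citep{liu2025,cui2025}. \citet{wang2026a} give its form for a single PG sample, which is our $G_k(a)$ below. They use it to interpret clipping, relying on the empirical observation that clipped tokens have low probability. \citet{chen2026} study one-step entropy changes under random rewards, with and without upper clipping. We claim no novelty for the first-order formulas.

\paragraph{Sign criteria.}
\citet{zhang2026} also analyze the sign of the PG formula through the threshold $e^{-\Ent}$ and a nonnegative covariance. \citet{wang2026b} determine the sign of its average under samplers that are sharper or flatter than the policy. \citet{yss2026} prove by convexity that reinforcing $a$ under PG increases entropy to first order whenever $\pi(a)<\sum_b\pi(b)^2$. For PG, their criterion covers more policies than our lemma does, and it could replace the entropy estimates in the original proof. It does not locate the clipping sets or apply to NPG, so that route still needs a second entropy argument. Here the estimate needed for NPG settles PG as well.

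\subsection{Notation and preliminaries}

A state $s$ consists of a prompt and a partial response. The actions are the tokens of a vocabulary $\mathcal A$ of size $n\ge2$. We fix $s$ and omit it from the notation. The policy at $s$ has its own logits $\theta\in\mathbb R^{\mathcal A}$, with $\pi(a)\propto e^{\theta_a}$. We write $e_a$ for a coordinate vector and $A_\pm=\max(\pm A,0)$. Logarithms are natural.

\paragraph{Clipping.}
For $\epslow\in(0,1)$ and $\epshigh>0$, the clipped objective at ratio $r$ and advantage $A$ is
\begin{equation}\label{eq:clip}
\begin{aligned}
C_\varepsilon(r,A)&=\min\big(rA,\ \operatorname{clip}(r,1-\epslow,1+\epshigh)A\big)\\
&=A_+\min(r,1+\epshigh)-A_-\max(r,1-\epslow).
\end{aligned}
\end{equation}
At the two corners we use the unclipped derivative, in agreement with the strict inequalities that define the clipping sets below.

\paragraph{Policy entropy.}
Let $\Ent(\pi)=-\sum_a\pi(a)\log\pi(a)$. The symbols $\nabla\Ent$ and $\partial_b\Ent$ denote derivatives with respect to the logits. Since $\nabla_\theta\pi(a)=\pi(a)(e_a-\pi)$,
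\begin{equation}\label{eq:grad}
\partial_b\Ent(\pi)=-\pi(b)\big(\log\pi(b)+\Ent(\pi)\big),
\qquad \sum_b\partial_b\Ent(\pi)=0.
\end{equation}

\section{Theoretical analysis of clipping}

We first describe the model of \citet{park2025}, and then state their results for both algorithms at once.

\subsection{Setup for the analysis}\label{sec:setup}

Responses of a fixed length $T$ and their advantages are drawn under a fixed softmax policy $\piold$, and $|A|\le A_{\max}$. The law of $A$ may depend on the state and the action. The objective is
\[
\mathcal J(\pi)=\E_{\text{rollout}}\Big[\sum_{t=1}^T C_\varepsilon\Big(\frac{\pi(a_t\mid s_t)}{\piold(a_t\mid s_t)},A\Big)\Big].
\]
Let $d$ be the expected number of visits to $s$ in a rollout. A response cannot revisit a prefix, so $0\le d\le1$. Given a learning rate $\eta>0$ and a current policy $\pi_k$ with logits $\theta^k$, the two updates are
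\[
\text{PG:}\quad\theta^{k+1}=\theta^k+\eta\nabla_\theta\mathcal J(\pi_k),
\qquad
\text{NPG:}\quad\pi_{k+1}(a)\propto\pi_k(a)\exp\big(\eta\,\partial_{\pi(a)}\mathcal J(\pi_k)\big).
\]
The clipping sets are
\[
X_k=\{a:\pi_k(a)/\piold(a)<1-\epslow\},\qquad
Y_k=\{a:\pi_k(a)/\piold(a)>1+\epshigh\}.
\]
From now on, $\E$ averages over $a\sim\pi_k$ and over the rollout's conditional law of $A$ given $(s,a)$.

The algorithms differ only in the direction in which a sample of token $a$ moves the logits:
\[
\psi_\pi(a)=e_a-\pi\quad\text{(PG)},\qquad\qquad
\psi_\pi(a)=e_a/\pi(a)\quad\text{(NPG)}.
\]

\subsection{First-order entropy change}

Put $Q_k(a)=\pi_k(a)(\log\pi_k(a)+\Ent(\pi_k))$. By \eqref{eq:grad}, the derivative of entropy along $\psi_{\pi_k}(a)$ is
\begin{equation}\label{eq:G}
G_k(a):=\langle\nabla\Ent(\pi_k),\psi_{\pi_k}(a)\rangle=
\begin{cases}
\E[Q_k]-Q_k(a)&\text{for PG},\\
-\log\pi_k(a)-\Ent(\pi_k)&\text{for NPG}.
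\end{cases}
\end{equation}

\begin{theorem}[{\citealp[Theorems 2.1 and 2.2]{park2025}}]\label{thm:decomp}
For either algorithm of Section~\ref{sec:setup},
\[
\Ent(\pi_{k+1})-\Ent(\pi_k)=\eta d\,\big(\E[AG_k]+\Glow-\Ghigh\big)+\mathcal O(\eta^2),
\]
where $\Glow=\E[A_-\one_{X_k}G_k]$ and $\Ghigh=\E[A_+\one_{Y_k}G_k]$.
\end{theorem}

The proof is in Appendix~\ref{app:decomp}. Park et al.\ write $\Glow$ as $p_k\E[A_-G_k\mid a\in X_k]$ with $p_k=\pi_k(X_k)$, and $\Ghigh$ likewise with $q_k=\pi_k(Y_k)$. Thus clip-low weakly increases entropy, and clip-high weakly decreases it, to first order when $\Glow,\Ghigh\ge0$.

\paragraph{Remark (Random rewards).}
If $A$ is symmetric about zero and independent of the prompt and response, then $\E[AG_k]=0$ and the common value $\E[A_+]=\E[A_-]$ factors out of both clipping terms. This gives their Corollaries 2.3 and 2.4.

\subsection{Signs of the clipping terms}

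To determine the signs, Park et al.\ take $\pi_k$ to be the result of one stochastic step from $\piold$, based on a single sample $\hat a\sim\piold$ with advantage $\hat A$. All ratios equal $1$ before this step, so nothing is clipped and
\begin{equation}\label{eq:first}
\theta^k=\theta^{\mathrm{old}}+\eta\hat A\,\psi_{\piold}(\hat a),\qquad |\hat A|\le A_{\max}.
\end{equation}
Set
\[
\lambda=2\eta A_{\max},\qquad u_0=\frac{\log2}{4\log(e(n-1))}.
\]

\begin{theorem}[{\citealp[Theorems 2.6 and 2.7]{park2025}}]\label{thm:sign}
Let $\pi_k$ be given by \eqref{eq:first}. Suppose that $\piold(a^*)\ge1-\delta_0$ for some token $a^*$, where
\[
\delta_0=
\begin{cases}
\displaystyle\min\Big\{\frac{\epshigh}{1+\epshigh},\ \frac{\epslow}{1+\lambda\epslow},\ \frac{u_0}{1+\lambda u_0}\Big\}&\text{for PG},\\[3mm]
\displaystyle\min\Big\{\frac{\epshigh}{1+\epshigh},\ \frac{\epslow}{1-\epslow}e^{-\lambda},\ u_0e^{-\lambda}\Big\}&\text{for NPG}.
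\end{cases}
\]
The event $\{\hat a=a^*\}$ has probability at least $1-\delta_0$, and on this event
\[
\Glow\ge0\qquad\text{and}\qquad\Ghigh\ge0.
\]
\end{theorem}

We call $a^*$ the \emph{head}, the other tokens the \emph{tail}, and $1-\pi(a^*)$ the \emph{tail mass} of $\pi$. A vector $v\in\mathbb R^{\mathcal A}$ \emph{favors the tail} if $v_b\ge v_{a^*}$ for all $b$. Theorem~\ref{thm:sign} rests on the following fact, which mentions neither algorithm.

\begin{lemma}\label{lem:mono}
If $\pi$ has tail mass at most $2u_0$ and $v$ favors the tail, then $\langle\nabla\Ent(\pi),v\rangle\ge0$.
\end{lemma}

Both statements are proved in Appendix~\ref{app:sign}. The one-step model \eqref{eq:first} and the value of $\delta_0$ serve only to guarantee that
\begin{equation}\label{eq:head}
1-\pi_k(a^*)\le u_0\qquad\text{and}\qquad a^*\notin X_k\cup Y_k.
\end{equation}
Since the lemma holds throughout a region of policies, it also compares the actual outcomes of different clipping rules.

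\begin{corollary}\label{cor:exact}
Let $\pi_k$ be any softmax policy satisfying \eqref{eq:head}, and let $\eta A_{\max}\le1/3$. For either algorithm, switching clip-low on does not decrease $\Ent(\pi_{k+1})$, and switching clip-high on does not increase it. Each statement holds whether the other clip is on or off.
\end{corollary}

The proof is in Appendix~\ref{app:exact}. This is a tabular counterpart of the $2\times2$ intervention that Park et al.\ carry out experimentally. It is stated for general $\pi_k$ because a single small step need not clip any token. For example, \eqref{eq:head} holds after any sequence of updates for which both $\piold$ and $\pi_k$ have tail mass at most $\min\{u_0,\epslow,\epshigh/(1+\epshigh)\}$. Indeed, the head's ratio always lies between $\pi_k(a^*)$ and $1/\piold(a^*)$.

\section{Conclusion}

Under the heavy-head hypothesis, clipping discards only samples of tail tokens. Discarding a penalty on such a token raises the tail logits relative to the head, and discarding a reward lowers them. Entropy follows by monotonicity, for PG and NPG alike. Like the original theorem, the argument concerns one state of a tabular policy, and it does not address shared parameters or adaptive optimizers.

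\begin{thebibliography}{99}

\bibitem[Chen et~al.(2026)]{chen2026}
P.~Chen, X.~Li, Z.~Li, W.~Yin, X.~Chen, and T.~Lin.
Exploration vs exploitation: Rethinking RLVR through clipping, entropy, and spurious reward.
\emph{International Conference on Learning Representations}, 2026. arXiv:2512.16912.

\bibitem[Cui et~al.(2025)]{cui2025}
G.~Cui, Y.~Zhang, J.~Chen, et~al.
The entropy mechanism of reinforcement learning for reasoning language models.
\emph{arXiv:2505.22617}, 2025.

\bibitem[Liu(2025)]{liu2025}
J.~Liu.
How does RL policy entropy converge during iteration?
Zhihu Zhuanlan, 2025. \url{https://zhuanlan.zhihu.com/p/28476703733}.

\bibitem[Park et~al.(2025)]{park2025}
J.~R. Park, J.~Kim, G.~Kim, J.~Jo, S.~Choi, J.~Cho, and E.~K. Ryu.
Clip-low increases entropy and clip-high decreases entropy in reinforcement learning of large language models.
\emph{arXiv:2509.26114}, 2025. Theorem numbers refer to the version with the heavy-head assumption and action-dependent advantages.

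\bibitem[Schulman et~al.(2017)]{schulman2017}
J.~Schulman, F.~Wolski, P.~Dhariwal, A.~Radford, and O.~Klimov.
Proximal policy optimization algorithms.
\emph{arXiv:1707.06347}, 2017.

\bibitem[Shao et~al.(2024)]{shao2024}
Z.~Shao, P.~Wang, Q.~Zhu, et~al.
DeepSeekMath: Pushing the limits of mathematical reasoning in open language models.
\emph{arXiv:2402.03300}, 2024.

\bibitem[S.~Wang et~al.(2026)]{wang2026a}
S.~Wang, Y.~Xie, W.~Zhang, Y.~Sun, Y.~Chen, Y.~Li, and Y.~Zhang.
On the entropy dynamics in reinforcement fine-tuning of large language models.
\emph{arXiv:2602.03392}, 2026.

\bibitem[Z.~Wang et~al.(2026)]{wang2026b}
Z.~Wang, J.~Steeves, and C.~Liu.
A sign law for entropy drift under sampler mismatch in RLVR.
\emph{arXiv:2610.34044}, 2026.

\bibitem[YSS et~al.(2026)]{yss2026}
P.~YSS, Z.~Ren, R.~Hosseinzadeh, et~al.
A gradient perspective on RLVR stability and winner advantage policy optimization.
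\emph{arXiv:2606.16154}, 2026.

\bibitem[Yu et~al.(2025)]{yu2025}
Q.~Yu, Z.~Zhang, R.~Zhu, et~al.
DAPO: An open-source LLM reinforcement learning system at scale.
\emph{Neural Information Processing Systems}, 2025.

\bibitem[Zhang et~al.(2026)]{zhang2026}
J.~Zhang, Z.~Fu, J.~Shen, et~al.
Entropy polarity in reinforcement fine-tuning: Direction, asymmetry, and control.
\emph{arXiv:2605.11775}, 2026.

\end{thebibliography}

\appendix

\section{First-order entropy change: Proof of Theorem~\ref{thm:decomp}}\label{app:decomp}

\begin{proof}
The part of $\mathcal J$ that depends on the policy at $s$ is
$d\sum_a\piold(a)\,\E[C_\varepsilon(\pi(a)/\piold(a),A)\mid a]$.
By \eqref{eq:clip},
\[
\partial_{\pi(a)}\mathcal J(\pi_k)=d\,\E[W\mid a],\qquad W:=A+A_-\one_{X_k}-A_+\one_{Y_k}.
\]
The logit step is $\eta$ times the sum over $a$ of this derivative multiplied by $\nabla_\theta\pi_k(a)$ for PG, or by $e_a$ for NPG. In both cases that vector is $\pi_k(a)\psi_{\pi_k}(a)$. Hence
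\begin{equation}\label{eq:update}
\theta^{k+1}=\theta^k+\eta d\,\E[W\psi_{\pi_k}(a)].
\end{equation}
Entropy is smooth in the logits, so Taylor's theorem and \eqref{eq:G} give
$\Ent(\pi_{k+1})-\Ent(\pi_k)=\eta d\,\E[WG_k]+\mathcal O(\eta^2)$.
Expanding $W$ gives the three terms.
\end{proof}

\section{Signs of the clipping terms: Proofs of Lemma~\ref{lem:mono} and Theorem~\ref{thm:sign}}\label{app:sign}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
Let $\tau\le2u_0$ be the tail mass. Both $\tau$ and $\tau\log(n-1)$ are at most $\frac12\log2$. The choice between head and tail has entropy at most $\log2$, and the choice within the tail has entropy at most $\log(n-1)$. So, as in Fano's inequality, $\Ent(\pi)\le\log2+\tau\log(n-1)\le\frac32\log2$. Every tail token $b$ therefore satisfies
\[
\pi(b)\le\tfrac12\log2<0.35<2^{-3/2}\le e^{-\Ent(\pi)},
\]
and $\partial_b\Ent(\pi)\ge0$ by \eqref{eq:grad}. Since the partial derivatives sum to zero,
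\[
\langle\nabla\Ent(\pi),v\rangle=\sum_{b\ne a^*}\partial_b\Ent(\pi)\,(v_b-v_{a^*})\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
The event $\{\hat a=a^*\}$ has probability $\piold(a^*)=:1-\delta$, where $\delta\le\delta_0\le u_0<\frac12$. We work on this event.

\medskip\noindent\emph{Step 1: the head stays heavy and is not clipped.}
Let $g=\theta^k-\theta^{\mathrm{old}}$ and $c=\min\{u_0,\epslow/(1-\epslow)\}$. For every tail token $b$, equation \eqref{eq:first} and the definition of $\delta_0$ give
\begin{align*}
\text{PG:}\quad&|g_b-g_{a^*}|=\eta|\hat A|\,(\piold(b)+\delta)\le\lambda\delta,
&&\delta\le\min\{u_0,\epslow\}(1-\lambda\delta)\le ce^{-\lambda\delta};\\
\text{NPG:}\quad&|g_b-g_{a^*}|=\eta|\hat A|/(1-\delta)\le\lambda,
&&\delta\le ce^{-\lambda}.
\end{align*}
In both cases $\delta\le c$ and $w:=\sum_{b\ne a^*}\piold(b)e^{g_b-g_{a^*}}\le c$. Since $\pi_k(b)\propto\piold(b)e^{g_b-g_{a^*}}$,
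\begin{align*}
1-\pi_k(a^*)&=\frac{w}{1-\delta+w}\le\frac{c}{1-\delta+c}\le c\le u_0,\\
\frac{\pi_k(a^*)}{\piold(a^*)}&=\frac1{1-\delta+w}\in\Big[\frac1{1+c},\frac1{1-\delta}\Big]\subseteq[1-\epslow,1+\epshigh].
\end{align*}
This is \eqref{eq:head}.

\medskip\noindent\emph{Step 2: the direction of a clipped token favors the tail.}
Let $a\in X_k\cup Y_k$ and $v=\psi_{\pi_k}(a)$. By \eqref{eq:head}, $a\ne a^*$ and $\pi_k(a^*)>\frac12$. Thus, for every $b$,
\begin{equation}\label{eq:favor}
v_b-v_{a^*}=
\begin{cases}
\one_{\{b=a\}}+\pi_k(a^*)-\pi_k(b)\ \ge0&\text{for PG},\\
\one_{\{b=a\}}/\pi_k(a)\ \ge0&\text{for NPG}.
\end{cases}
\end{equation}
Lemma~\ref{lem:mono} gives $G_k(a)\ge0$. So $\Glow$ and $\Ghigh$ are expectations of nonnegative quantities.
\end{proof}

\section{Proof of Corollary~\ref{cor:exact}}\label{app:exact}

\begin{proof}
For $\alpha,\beta\in[0,1]$, let $\pi^{\alpha,\beta}$ be the policy obtained from \eqref{eq:update} with $W$ replaced by
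\[
W^{\alpha,\beta}=A+\alpha A_-\one_{X_k}-\beta A_+\one_{Y_k}.
\]
The corners of the square $[0,1]^2$ are the four clipping configurations.

We have $|W^{\alpha,\beta}|\le|A|\le A_{\max}$. Each coordinate of $\E[W^{\alpha,\beta}\psi_{\pi_k}(a)]$ is then at most $A_{\max}$ in absolute value: for PG the entries of $\psi_{\pi_k}(a)$ lie in $[-1,1]$, and for NPG coordinate $b$ equals $\E[W^{\alpha,\beta}\mid a=b]$. Since $d\le1$, each logit moves by at most $1/3$, and each probability grows by a factor of at most $e^{2/3}<2$. Every $\pi^{\alpha,\beta}$ therefore has tail mass at most $2u_0$.

Inequality \eqref{eq:favor} used only \eqref{eq:head}. Together with Lemma~\ref{lem:mono}, applied at $\pi^{\alpha,\beta}$, it yields
\begin{align*}
\frac{\partial}{\partial\alpha}\Ent(\pi^{\alpha,\beta})
&=\eta d\,\E\big[A_-\one_{X_k}\langle\nabla\Ent(\pi^{\alpha,\beta}),\psi_{\pi_k}(a)\rangle\big]\ge0,\\
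\frac{\partial}{\partial\beta}\Ent(\pi^{\alpha,\beta})
&=-\eta d\,\E\big[A_+\one_{Y_k}\langle\nabla\Ent(\pi^{\alpha,\beta}),\psi_{\pi_k}(a)\rangle\big]\le0.
\end{align*}
Integrating along the edges of the square proves the corollary.
\end{proof}

\end{document}
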